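# Relaxed Wasserstein and the Sample Complexity of Comparing Multiclass Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing between two predictive models is a basic step in using predictions for decisions. When the downstream task is unknown, a natural criterion is the informativeness gap: the largest payoff advantage of one model over the other across all normalized tasks. For binary outcomes, Feng and Tang (2025) expressed this gap as a relaxed earth mover's distance and studied its estimation. We settle both questions for any number $k$ of outcomes. Following the route by which Asadi et al. (2018) identified value-aware loss with Wasserstein, we show that the gap between two arbitrary predictors equals a transport cost. We then determine, up to logarithmic factors, the minimax error of estimating it from $n$ samples. For $k\ge3$ and calibration error at most $\eta$, the error is $\eta+n^{-\min\{1/2,\,2/(k-1)\}}$, and it is attained without looking at the labels. So, unlike in the binary case, no finite sample suffices for arbitrary predictors. If instead the predictions have density at most $M$, the error is $\min\{1,(M^{(k-2)/2}/n)^{1/(k-1)}\}$.

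## 1 Introduction

A probabilistic predictor is often handed to many decision makers, each of whom best responds to it in a task that the designer never sees. One predictor can safely replace another if none of these users loses much from the switch. The worst such loss is the informativeness gap (Feng and Tang, 2025). For calibrated predictors it quantifies the order of Blackwell (1953), in the spirit of Le Cam (1964). When one predictor always reports the base rate, it is the U-calibration error of the other (Kleinberg et al., 2023).

The binary case is well understood. Every task is then a mixture of threshold tasks, so comparing two predictors reduces to comparing two curves (Ehm et al., 2016). Feng and Tang (2025) characterized the binary gap by a relaxed earth mover's distance, and estimated the resulting measure from sampled predictions. With three or more outcomes there is no threshold representation. For calibrated predictors, a dual formula follows from weak optimal transport (Gozlan et al., 2017), and upper bounds for estimating suprema over convex functions are known (Domingo-Enrich et al., 2023). Related work studies how far a single predictor is from calibration (Gopalan et al., 2024; 2026). To our knowledge, the multiclass gap between miscalibrated predictors had neither a dual formula nor an estimation guarantee, and the minimax rate was unknown even under calibration.

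Our starting point comes from model-based reinforcement learning. The value-aware loss of Farahmand et al. (2017) is a supremum over the value functions that a planner might use. Asadi et al. (2018) determined the regularity of those functions, and then used duality to recognize the loss as Wasserstein. The informativeness gap is a supremum of the same kind. Its value functions are convex as well as Lipschitz, and under miscalibration the payoff also depends on their slopes.

We carry out both steps for this class. Duality gives an exact transport formula for every $k$ and every pair of predictors. A new entropy bound for the slopes shows how fast the empirical transport cost converges, including its dependence on how concentrated the predictions are. We prove lower bounds that match up to logarithms. They hold even for testing whether the gap is zero when one of the predictors is known.

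## 2 Background

Throughout, $k\ge2$, $d=k-1$, and $n\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$.

### 2.1 Predictors and Decision Tasks

Let $\Delta$ be the simplex of distributions on $[k]$. We identify $p\in\Delta$ with $(p_1,\dots,p_d)\in[0,1]^d$ when convenient. For a signed measure $r$ on $\Delta\times[k]$, we write $\bar r$ for its marginal on $\Delta$ and $\|r\|$ for the total mass of $|r|$.

**Definition 1.** A *predictor* is a Borel probability measure $\mu$ on pairs $(p,y)\in\Delta\times[k]$ of a prediction and a label. Let $\mu^\circ(dp,y):=p_y\,\bar\mu(dp)$. The *calibration error* of $\mu$ is $\frac12\|\mu-\mu^\circ\|$, and $\mu$ is *calibrated* if this is zero. We call $\mu$ *$M$-smooth* if $\bar\mu$ has density at most $M$ with respect to the uniform distribution on $\Delta$.

**Definition 2.** A *task* is a nonempty compact set $A\subset\mathbb R^k$ of payoff vectors such that $a_y-a_{y'}\le1$ for all $a\in A$ and all $y,y'$. A *response* is a Borel map $S:\Delta\to A$ with $S(p)\in\arg\max_{a\in A}\langle a,p\rangle$.

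Every task has a response, obtained by breaking ties lexicographically. We write $S(p,y)$ for coordinate $y$ of $S(p)$, and $\mathcal S$ for the set of all responses to all tasks.

### 2.2 Bracketing Entropy

A bracket $[f^-,f^+]$ is the set of functions lying pointwise between $f^-$ and $f^+$. Its size is $\|f^+-f^-\|_{L^2(P)}$. The *bracketing entropy* $H(u)$ of a class is the logarithm of the least number of brackets of size at most $u$ that cover it. We use three published facts.

1. For fixed $m\ge1$ and $B$, the convex $B$-Lipschitz functions $[0,1]^m\to[-B,B]$ have a $t$-net in the supremum norm of log-cardinality $O(t^{-m/2})$, for $0<t\le1$ (Bronshtein, 1976).
2. The nondecreasing functions $\mathbb R\to[-1,1]$ have $H(u)=O(1/u)$, uniformly in $P$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).
3. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. A class bounded by $B$ satisfies $\mathbb E\sup_f|(P_n-P)f|=O\big(n^{-1/2}\int_0^B\sqrt{1+H(u)}\,du\big)$ (ibid., Theorem 2.14.2).

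Expectations of suprema are outer expectations. We need the following standard variant of the third fact.

**Lemma 1 (Chaining Lemma).** *Suppose a class is bounded by $B$ and has $H(u)\le Ku^{-\alpha}$ for $u\le1$, where $\alpha>0$ and $1\le K\le n$. If $\alpha\ne2$, then*
$$\mathbb E\sup_f|(P_n-P)f|\le C_{\alpha,B}\,(K/n)^{1/\max\{2,\alpha\}}.$$
*If $\alpha=2$, the same bound holds with an extra factor $\log n$.*

*Proof.* Let $u_0=(K/n)^{1/\max\{2,\alpha\}}$, and let $J$ be the least integer with $2^{-J}\le u_0$. Fix minimal bracket covers at sizes $2^{-j}$, $0\le j\le J$, with endpoints truncated to $[-B,B]$. For each $f$, choose a bracket containing it from each cover, and let $[f^-,f^+]$ be their intersection.

The functions $f^\pm$ form a finite class of log-cardinality $O(Ku_0^{-\alpha})$, and each lies in all the brackets chosen for $f$. This class therefore has bracketing entropy $O(K\max\{u,u_0\}^{-\alpha})$ for $u\le1$. Also $|(P_n-P)f|\le u_0+\max_\pm|(P_n-P)f^\pm|$. By Fact 3, the expected supremum is at most
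$$u_0+C_{\alpha,B}\sqrt{K/n}\,\Big(1+\int_0^1\max\{u,u_0\}^{-\alpha/2}\,du\Big).$$
Evaluating the integral gives the claim. ∎

### 2.3 Indistinguishable Priors

Suppose two priors induce data distributions within total variation distance $0.1$. Suppose also that a parameter is zero under the first prior, and is at least $\gamma$ with probability at least $0.9$ under the second. We then say that the priors *hide* $\gamma$. By thresholding at $\gamma/2$, any estimator errs by at least $\gamma/2$ with probability at least $0.4$ under one of the priors. Its worst-case expected error is thus at least $\gamma/5$.

We build such priors by matching moments (Lepski et al., 1999). Keeping one prior nonnegative is an idea that Juditsky and Nemirovski (2002) used for testing shape constraints.

**Lemma 2 (Moment Lemma).** *Let $L\ge1$ be an integer and $\beta=1/(4L^2)$. There are distributions $\Pi_0$ on $[0,1]$ and $\Pi_1$ on $\{-\beta\}\cup[0,1]$ that have the same first $L$ moments, with $\Pi_1(\{-\beta\})\ge2/3$.*

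*Proof.* Let $x_i=(1-\cos(i\pi/L))/2$ for $0\le i\le L$. Lagrange interpolation gives weights $w_i$, of sign $(-1)^i$, such that $f(-\beta)=\sum_iw_if(x_i)$ whenever $\deg f\le L$. Taking $f(x)=T_L(1-2x)$, where $T_L$ is the Chebyshev polynomial, gives
$$\sum_i|w_i|=T_L(1+2\beta)\le\cosh(2L\sqrt\beta)<2.$$
The measures $\sum_{i\text{ even}}w_i\delta_{x_i}$ and $\delta_{-\beta}+\sum_{i\text{ odd}}|w_i|\delta_{x_i}$ agree on polynomials of degree at most $L$. Their common mass is $(1+\sum_i|w_i|)/2<3/2$. Normalize them. ∎

## 3 The Informativeness Gap

A user who trusts a predictor $\mu$ and responds with $S$ earns $\int S\,d\mu$. Since the task is unknown, we compare two predictors on the task where the first has its largest advantage:
$$G(\mu,\nu):=\sup_{S\in\mathcal S}\int S\,d(\mu-\nu).$$
The gap is nonnegative, and it vanishes exactly when $\nu$ serves every user at least as well as $\mu$. Our upper bounds allow infinite tasks and arbitrary tie-breaking. Our lower bounds use finite tasks and do not depend on tie-breaking.

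As with value-aware loss, we first ask which functions occur in the supremum. Define the *value function* of a task and the *slopes* of a response by
$$V(x):=\max_{a\in A}\Big(a_k+\sum_{i\le d}x_i(a_i-a_k)\Big)\quad(x\in\mathbb R^d),\qquad g_i(p):=S(p,i)-S(p,k).$$
The next lemma is the representation of Savage (1971) in our normalization.

**Lemma 3.** *The function $V$ is convex and 1-Lipschitz in each coordinate. For $p\in\Delta$, the vector $g(p)\in[-1,1]^d$ is a subgradient of $V$ at $p$, and*
$$S(p,y)=V(p)+\sum_{i\le d}g_i(p)\big(\mathbf 1\{y=i\}-p_i\big).\tag{1}$$

*Proof.* The function $V$ is a maximum of affine functions with slopes in $[-1,1]^d$, and the one given by $S(p)$ attains the maximum at $p$. Thus $g(p)$ is a subgradient and $V(p)=S(p,k)+\sum_ip_ig_i(p)$, which rearranges to (1). ∎

In particular, $g_i$ is nondecreasing in $p_i$ when the other $d-1$ coordinates are fixed, and $\int S\,d\mu^\circ=\int V\,d\bar\mu$. Adding a constant to all payoffs does not affect the gap, so in upper bounds we may assume $V(0)=0$. Then $S$ is bounded by a constant, and hence so is $G$.

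Finally, the entries of $S(p)$ lie within $1/2$ of the midpoint of their range. Subtracting this midpoint gives
$$\Big|\int S\,dr\Big|\le\tfrac12\|r\|\qquad\text{whenever }\bar r=0.\tag{2}$$

## 4 Equivalence Between the Gap and Relaxed Wasserstein

Take some mass at prediction $p$ whose labels are distributed as $p$, and report $q$ for it instead. This cannot help any user. The transport problem below makes such moves free, and charges only for the labels that still disagree afterwards.

**Definition 3.** A *flow* is a finite nonnegative Borel measure $\pi$ on $\Delta\times\Delta$. Its effect is the signed measure $\partial\pi$ on $\Delta\times[k]$ defined by
$$\int f\,d(\partial\pi)=\int\sum_yp_y\big(f(q,y)-f(p,y)\big)\,\pi(dp,dq).$$
The *relaxed Wasserstein cost* is
$$R(\mu,\nu):=\inf\big\{\tfrac12\|r\|\ :\ r=\mu-\nu-\partial\pi\text{ for a flow }\pi,\ \bar r=0\big\}.$$

To see the link with Wasserstein, let both predictors be calibrated and let $\pi$ couple $p\sim\bar\nu$ with $q\sim\bar\mu$. The cost of $\pi$ is then $\frac12\mathbb E\|q-\mathbb E[p\mid q]\|_1$. This is the barycentric cost of Gozlan et al. (2017), and it is at most the Wasserstein cost $\frac12\mathbb E\|q-p\|_1$. The following theorem needs neither calibration nor binary labels.

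> **Theorem 1.** *For every $k$ and all predictors $\mu$ and $\nu$, we have $G(\mu,\nu)=R(\mu,\nu)$, and the supremum defining $G$ is attained.*

*Proof.* Every response and every flow satisfy
$$\int S\,d(\partial\pi)=\int\langle S(q)-S(p),p\rangle\,d\pi\le0.$$
Together with (2), this gives $G\le R$.

For the converse, let $\rho=(\bar\mu+\bar\nu)/2$. View $X=L^1(\rho;\mathbb R^k)$ as a space of signed measures on $\Delta\times[k]$. It contains $\mu-\nu$ and the convex cone $\mathcal K=\{\partial\pi:\pi\ll\rho\otimes\rho\}$. On $X$, define
$$\mathcal N(r)=\tfrac12\|r\|+\tfrac12\|\bar r\|,\qquad D(r)=\inf_{r'\in\mathcal K}\mathcal N(r-r').$$

We first show $R(\mu,\nu)\le D(\mu-\nu)$. Let $r=\mu-\nu-\partial\pi$, so that $\bar r$ has total mass zero. Set $\pi'=(\bar r^{\,-}\otimes\bar r^{\,+})/\|\bar r^{\,+}\|$, or $\pi'=0$ if $\bar r=0$. Then $\partial\pi'$ has marginal $\bar r$ and norm at most $\|\bar r\|$. Hence $\pi+\pi'$ is feasible in Definition 3, with cost at most $\mathcal N(r)$.

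Next, $D$ is sublinear. By Hahn–Banach there is a linear functional $\Lambda\le D$ with $\Lambda(\mu-\nu)=D(\mu-\nu)$. In particular, $\Lambda\le\mathcal N$ on $X$ and $\Lambda\le0$ on $\mathcal K$.

The first inequality shows that $\Lambda(r)=\int S\,dr$ for a bounded Borel map $S:\Delta\to\mathbb R^k$. Applying it to the densities $\mathbf 1_B\,(e_y-e_{y'})$ shows that $S(p,y)-S(p,y')\le1$ for $\rho$-almost every $p$. The second inequality shows that
$$\langle S(q),p\rangle\le\langle S(p),p\rangle\qquad\text{for }(\rho\otimes\rho)\text{-almost every }(p,q).$$

Let $A$ be the support of the law of $S(q)$ under $q\sim\rho$. Then $A$ is a task. For almost every $p$, we have $S(p)\in A$, and the closed half-space $\{a:\langle a,p\rangle\le\langle S(p),p\rangle\}$ has probability one under that law. The half-space therefore contains $A$. After a change on a $\rho$-null set, $S$ is a response to $A$, and
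$$\int S\,d(\mu-\nu)=D(\mu-\nu)\ge R(\mu,\nu).\qquad∎$$

For predictors supported on points $p^1,\dots,p^m$, both sides are linear programs of size polynomial in $m$ and $k$. The program for $G$ has variables $s^j\in\mathbb R^k$ and constraints $\langle s^j-s^i,p^j\rangle\ge0$ and $s^j_y-s^j_{y'}\le1$. Our estimators solve this program for empirical measures.

## 5 Entropy of Value-Function Slopes

Fact 1 controls the first term of (1). To control the second, we must bracket the slopes. We begin with a one-dimensional estimate, in which $\lambda$ will be the second derivative of a convex function. It is a bracketing counterpart of the reverse Poincaré inequalities for convex functions used by Delalande and Mérigot (2023).

**Lemma 4.** *Let $\lambda$ be a finite nonzero measure on $\mathbb R$, let $\tau>0$, and put*
$$\omega(x)=\inf_{r>0}\big(\lambda[x-r,x+r]+\tau/r\big).$$
*Then $\int\omega(x)^2\,dx\le144\,\tau\,\lambda(\mathbb R)$.*

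*Proof.* Let $r(x)$ be the least $r$ with $r\,\lambda[x-r,x+r]\ge\tau$. It exists by right continuity, and $r(x)\ge\tau/\lambda(\mathbb R)$. Letting $r\uparrow r(x)$ gives $\omega(x)\le2\tau/r(x)$.

Group the intervals $I(x)=[x-r(x),x+r(x)]$ by dyadic ranges of the radius, and go through the groups from smallest to largest. From each group, select a maximal family of intervals that are disjoint from one another and from those already selected. Call the selected intervals $I(x_j)$, with radii $r_j$.

Every $I(x)$ meets some $I(x_j)$ with $r_j\le2r(x)$. For this $j$ we have $r(x)\ge\frac13\max\{r_j,|x-x_j|\}$. Therefore
$$\int\omega^2\le36\tau^2\sum_j\int\frac{dx}{\max\{r_j,|x-x_j|\}^2}=144\,\tau\sum_j\frac\tau{r_j}\le144\,\tau\sum_j\lambda\big(I(x_j)\big).$$
The selected intervals are disjoint, so the last sum is at most $\lambda(\mathbb R)$. ∎

Approximating $V$ itself to accuracy $u^2/M$ would now give entropy $M^{d/2}u^{-d}$, which is too large by a factor $\sqrt M$. We instead discretize one slope and approximate a partial Legendre transform, which is a function of only $d-1$ variables.

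**Lemma 5.** *Let $\mu$ be $M$-smooth and let $i\le d$. In $L^2(\bar\mu)$, the class $\{g_i:S\in\mathcal S\}$ has*
$$H(u)\le C\,M^{(d-1)/2}\,u^{-d}\qquad(0<u\le1).$$
*For $d=1$, no smoothness is needed.*

*Proof.* The case $d=1$ is Fact 2. Let $d\ge2$ and, by symmetry, $i=1$. Write points as $(x,z)\in[0,1]\times[0,1]^{d-1}$. It suffices to construct brackets of size $Cu$ when $1/u$ is an integer. Put $t=u^2/M$ and $\Sigma=\{-1,-1+u,\dots,1\}$. Define
$$\psi_s(z)=\min_{x\in[0,1]}\big(V(x,z)-sx\big),\qquad f_z(x)=\max_{s\in\Sigma}\big(sx+\psi_s(z)\big)\quad(x\in\mathbb R).$$

Fix $(x,z)\in\Delta$. The map $s\mapsto sx+\psi_s(z)$ is concave and at most $V(x,z)$. By Lemma 3, it equals $V(x,z)$ at $s=g_1(x,z)$. Its maximum over $\Sigma$ is therefore attained at a grid point $s^*$ with $|s^*-g_1(x,z)|\le u$. This $s^*$ is a subgradient of $f_z$ at $x$.

For $s\in\Sigma$, the function $\psi_s$ is convex, being a partial minimum of a convex function. It is also bounded by $d+1$ and 1-Lipschitz in each coordinate. Replace it by an element $\tilde\psi_s$ of the $t$-net of Fact 1. The logarithm of the number of possible tuples $(\tilde\psi_s)_{s\in\Sigma}$ is at most
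$$C\,u^{-1}\,t^{-(d-1)/2}=C\,M^{(d-1)/2}\,u^{-d}.$$

We build one bracket from each tuple. Let $F_z(x)=\max_{s\in\Sigma}(sx+\tilde\psi_s(z))$, so that $|F_z-f_z|\le t$ on $\mathbb R$. A subgradient of $f_z$ lies between its left and right difference quotients. Hence $g^-\le g_1\le g^+$, where
$$g^+(x,z)=u+\inf_{r>0}\frac{F_z(x+r)-F_z(x)+2t}{r},$$
$$g^-(x,z)=-u+\sup_{r>0}\frac{F_z(x)-F_z(x-r)-2t}{r}.$$
These functions depend only on the tuple. They are measurable, since $r$ can be restricted to the rationals.

The function $F_z$ is convex, and its second derivative $\lambda_z$ has mass 2. Using the same $r$ in both expressions gives
$$g^+(x,z)-g^-(x,z)\le2u+\inf_{r>0}\big(\lambda_z[x-r,x+r]+4t/r\big).$$
The Lebesgue density of $\bar\mu$ is at most $d!\,M$. Applying Lemma 4 for each $z$ and integrating over $z$, we obtain
$$\|g^+-g^-\|_{L^2(\bar\mu)}\le2u+\sqrt{1152\,d!\,Mt}\le Cu.\qquad∎$$

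## 6 Sample Complexity of the Gap

An estimator receives $n$ independent labeled draws from each of $\mu$ and $\nu$. For a class $\mathcal P$ of predictors, the minimax error is
$$\mathcal E_n(\mathcal P):=\inf_{\widehat G}\ \sup_{\mu,\nu\in\mathcal P}\ \mathbb E\,\big|\widehat G-G(\mu,\nu)\big|.$$

The lower bounds rest on three lemmas. The first considers many small perturbations that no user benefits from, and shows that it is hard to tell whether some have been reversed.

**Lemma 6.** *Let $\nu$ be a predictor, and let $B_1,\dots,B_N\subset\Delta$ be disjoint cells with $\bar\nu(B_j)\le1/N$. Let $\sigma_j$ be a signed measure on $B_j\times[k]$ with total mass zero and $|\sigma_j|\le\nu$. Suppose that, for some $h>0$:*

1. *$\int S\,d\sigma_j\le0$ for all $j$ and all $S\in\mathcal S$;*
2. *for every $J\subset[N]$, some $S_J\in\mathcal S$ has $\int S_J\,d\sigma_j=-\frac hN\mathbf 1\{j\in J\}$ for all $j$.*

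*Let $\mu_\theta=\nu+\sum_j\theta_j\sigma_j$ for $\theta\in[-1,1]^N$. There are priors on $\theta$ that hide a gap $G(\mu_\theta,\nu)$ of $h/(10\sqrt n)$. If $N\ge50n$, there are also priors that hide a gap of $ch/\log^2n$.*

*Proof.* For the first claim, compare $\theta=0$ with $\theta_j=-1/(10\sqrt n)$ for all $j$. In the second case, $S_{[N]}$ shows that the gap is at least $h/(10\sqrt n)$. The $\chi^2$ divergence of one draw from $\nu$ is at most $1/(100n)$. The total variation distance for $n$ draws is thus at most $\frac12\sqrt{e^{1/100}-1}<0.1$.

For the second claim, take $L=\lceil\log n\rceil+1$ in Lemma 2. Draw the $\theta_j$ independently from $\Pi_0$, or independently from $\Pi_1$. Under $\Pi_0$ the gap is zero by condition 1. Under $\Pi_1$, let $J=\{j:\theta_j=-\beta\}$. By Hoeffding's inequality, $|J|\ge N/2$ with probability at least $1-e^{-N/18}\ge0.9$. In that event, $S_J$ shows that the gap is at least $\beta h/2=h/(8L^2)$.

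The probability of each cell does not depend on $\theta$, and neither does $\mu_\theta$ outside the cells. Condition on which cell, if any, each draw falls in. If $n_j$ draws fall in $B_j$, their joint law is a polynomial of degree at most $n_j$ in $\theta_j$. The two priors therefore give the same conditional law whenever every $n_j$ is at most $L$. This fails with probability at most
$$N\binom n{L+1}N^{-(L+1)}\le n\,(n/N)^L\le\tfrac1{50}.\qquad∎$$

We now construct such perturbations. In the smooth case we concentrate the cells in a slab of width about $1/M$. A value function can change its slope by a constant across this slab, and can do so independently at about $M^{(d-1)/2}$ places along it.

**Lemma 7.** *For all integers $m,\ell\ge1$, the hypotheses of Lemma 6 can be met with $\nu$ calibrated and with either of the following:*

*(a) $N=m^d$, $h\ge c/m^2$, and every $\mu_\theta$ calibrated;*

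*(b) $N=m^d\ell^{\,d-1}$, $h\ge c/m$, and every $\mu_\theta$ being $\ell^2$-smooth.*

*Proof.* In case (a), set $\ell=1$. Put $b=1/(2k)$ and $\kappa=1/(8\sqrt d)$, and use the coordinates
$$\zeta_1=m\ell^2\,\frac{p_1-b}{b},\qquad\zeta_i=m\ell\,\frac{p_i-b}{b}\quad(2\le i\le d).$$
On the box $Z=[0,m]\times[0,m\ell]^{d-1}$, all $k$ entries of $p$ are at least $b$. The box consists of $N=m^d\ell^{\,d-1}$ unit cubes, with centers $z^1,\dots,z^N$. Let $B_j=\{\zeta:\|\zeta-z^j\|_\infty\le\kappa\}$.

To each *site* $s\in Z$, associate the payoff vector $a$ determined by
$$\langle a,p\rangle=\frac b{(m\ell)^2}\Big(\langle s,\zeta\rangle-\tfrac12\|s\|_2^2\Big).$$
Its slopes are $a_1-a_k=s_1/m$ and $a_i-a_k=s_i/(m\ell)$ for $2\le i\le d$. These lie in $[0,1]$, so every nonempty finite set of sites is a task. A best response picks a site nearest to $\zeta$.

Given $J$, use the site $z^j$ for each $j\notin J$, and the two sites $z^j\pm e_1/8$ for each $j\in J$. Let $S_J$ be a response to this task. A point of $B_j$ is within $1/4$ of the sites of its own cube, and at least $3/4$ from all other sites. So for $j\notin J$, the response is constant on $B_j$. For $j\in J$, the slope $g_1$ is constant on each side of $\zeta_1=z^j_1$ in $B_j$, and jumps by $1/(4m)$ across it. On such a cell,
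$$V=\text{an affine function}+\frac b{8(m\ell)^2}\,|\zeta_1-z^j_1|.$$

(a) Let $\nu$ be calibrated and let $\sigma_j(dp,y)=p_y\,\bar\sigma_j(dp)$, where
$$\bar\nu=\frac1{4N}\sum_j\big(2\delta_{z^j}+\delta_{z^j+\kappa e_1}+\delta_{z^j-\kappa e_1}\big),\qquad\bar\sigma_j=\frac1{4N}\big(2\delta_{z^j}-\delta_{z^j+\kappa e_1}-\delta_{z^j-\kappa e_1}\big).$$
Then $|\sigma_j|\le\nu$, and every $\mu_\theta$ is calibrated. Convexity gives $\int S\,d\sigma_j=\int V\,d\bar\sigma_j\le0$. Condition 2 holds with $h=b\kappa/(16m^2)$.

(b) Each $B_j$ has uniform probability $w/(N\ell^2)$, where $w=d!\,(2\kappa b)^d<1$. Give $\bar\nu$ density $\ell^2$ on the cells and density $(1-w)/(1-w/\ell^2)\le1$ elsewhere. Then $\bar\nu(B_j)=w/N$. Let $\nu$ be calibrated, and on $B_j\times[k]$ set
$$\sigma_j(dp,y)=-b\,\operatorname{sign}(\zeta_1-z^j_1)\,\big(\mathbf 1\{y=1\}-\mathbf 1\{y=k\}\big)\,\bar\nu(dp).$$
Since $p_y\ge b$, we have $|\sigma_j|\le\nu$. Every $\mu_\theta$ has marginal $\bar\nu$, so it is $\ell^2$-smooth. The measure $\bar\nu$ is uniform on $B_j$, and $g_1$ is nondecreasing in $\zeta_1$. Hence
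$$\int S\,d\sigma_j=-b\int_{B_j}\operatorname{sign}(\zeta_1-z^j_1)\,g_1\,d\bar\nu\le0.$$
Condition 2 holds with $h=bw/(8m)$. ∎

The last lemma isolates what changes at three outcomes. It combines a birthday argument with the classical fact that convex sets shatter points on a circle.

**Lemma 8.** *Let $k\ge3$ and $0<\eta\le1$. Let $\mu$ be the calibrated predictor that always reports the uniform distribution $p^0$. For every $n$, there are priors over predictors $\nu$, with uniform label marginal and calibration error at most $\eta$, that hide a gap $G(\mu,\nu)$ of $\eta/(24k)$.*

*Proof.* Let $b=1/(2k)$, and let $N$ be a large even number. Since $k\ge3$, the vectors in $\mathbb R^k$ with zero sum contain a plane. Let $v_1,\dots,v_N$ be equally spaced unit vectors in that plane.

The predictor $\nu_\theta$ draws $j$ uniformly, reports $p^j=p^0+bv_j$, and draws the label from $p^j+\eta b\theta_jv_j$. Here $|\theta_j|\le1$, and antipodal vectors share the same $\theta_j$. These are valid label distributions, their average is $p^0$, and the calibration error is at most $\eta$.

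The first prior sets $\theta=0$, and then the gap is zero by Jensen's inequality. The second draws an independent uniform sign for each antipodal pair. Given the indices drawn, the two priors give the same law unless two draws fall in the same pair. This has probability at most $n^2/N$, which is below $0.1$ for large $N$.

Under the second prior, let $J=\{j:\theta_j=-1\}$. Consider the task that consists of the zero vector and the vectors
$$a^j=\tfrac12\big(v_j-b\cos(\pi/N)\,\mathbf 1\big),\qquad j\in J.$$
Among the predictions $p^0,\dots,p^N$, the vector $a^j$ has positive predicted payoff at $p^j$ and negative predicted payoff at all the others. So a user of $\mu$ earns zero, while a user of $\nu_\theta$ earns
$$\frac{|J|}N\cdot\frac b2\,\big(1-\eta-\cos(\pi/N)\big).$$
For large $N$, we have $1-\cos(\pi/N)\le\eta/2$, and $|J|\ge N/3$ with probability at least $0.9$. The gap is then at least $b\eta/12$. ∎

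We can now state the main result. Let $\mathcal C_\eta$ be the class of predictors with calibration error at most $\eta$, and let $\mathcal D_M$ be the class of $M$-smooth predictors.

> **Theorem 2.**
>
> *(a) Let $k\ge3$, $\eta\in[0,1]$, and $r_n=n^{-\min\{1/2,\ 2/(k-1)\}}$. Then*
> $$c\Big(\eta+\frac{r_n}{\log^2n}\Big)\le\mathcal E_n(\mathcal C_\eta)\le2\eta+C\,r_n\log n.$$
>
> *(b) Let $k\ge2$, $M\ge1$, and $r_{n,M}=\min\big\{1,\ (M^{(k-2)/2}/n)^{1/\max\{2,\,k-1\}}\big\}$. Then*
> $$c\,\frac{r_{n,M}}{\log^2n}\le\mathcal E_n(\mathcal D_M)\le C\,r_{n,M}\log n.$$
>
> *Each upper bound is attained by a linear program of size polynomial in $n$ and $k$, which in (a) ignores the labels. The factor $\log n$ in the upper bounds can be dropped except when $k=5$ in (a) and $k=3$ in (b).*

*Proof.* Let $\hat\mu$ and $\hat\nu$ be the empirical measures. By Theorem 1, any predictors $\mu'$ and $\nu'$ satisfy
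$$|R(\mu',\nu')-G(\mu,\nu)|\le\sup_{S}\Big|\int S\,d(\mu'-\mu)\Big|+\sup_{S}\Big|\int S\,d(\nu'-\nu)\Big|.\tag{3}$$
Fact 1 and Lemma 1, with $\alpha=d/2$, give
$$\mathbb E\sup_V\Big|\int V(p)\,d(\hat\mu-\mu)\Big|\le C\,n^{-\min\{1/2,\,2/d\}},\tag{4}$$
with an extra factor $\log n$ when $d=4$. The finitely many $n$ that Lemma 1 excludes are absorbed in $C$.

For the upper bound in (a), use the estimator $R(\hat\mu^\circ,\hat\nu^\circ)$. For every response,
$$\int S\,d(\hat\mu^\circ-\mu)=\int V(p)\,d(\hat\mu-\mu)+\int S\,d(\mu^\circ-\mu).$$
The first term is controlled by (4). The second is at most $\eta$ in absolute value by (2). The same holds for $\nu$, and (3) gives the bound.

For the upper bound in (b), use $R(\hat\mu,\hat\nu)$. Split $S$ as in (1). The term $V$ contributes at most $Cr_{n,M}$ by (4). Multiplying the class $\{g_i\}$ by the fixed function $\mathbf 1\{y=i\}-p_i$, which is bounded by 1, does not increase its bracketing entropy. By Lemma 5, we may apply Lemma 1 to each of the remaining $d$ terms with $\alpha=d$ and $K=CM^{(d-1)/2}$. This gives the bound when $K\le n$. When $K>n$, we have $r_{n,M}\ge c$, and the bound holds because all gaps are at most $C$.

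For the lower bound in (a), Lemma 8 gives $c\eta$. Lemmas 6 and 7(a), with $m=1$, give $c/\sqrt n$. With $m=\lceil(50n)^{1/d}\rceil$, they give $c\,n^{-2/d}/\log^2n$. The largest of these three bounds has the stated order.

For the lower bound in (b), take $\ell=\lfloor\sqrt M\rfloor$ in Lemma 7(b). If $d=1$, then $m=1$ and Lemma 6 give $c/\sqrt n$. If $d\ge2$, take $m=\lceil(50n/\ell^{\,d-1})^{1/d}\rceil$. Then $N\ge50n$ and $1/m\ge c\,r_{n,M}$, so Lemma 6 gives $c\,r_{n,M}/\log^2n$. ∎

As a corollary, we obtain the number of samples needed for error $\varepsilon$, up to polylogarithmic factors in $1/\varepsilon$ and $M$. The table assumes $\varepsilon\le c$, and its middle row assumes $\varepsilon\le c/\log^2(2M)$.

| Predictors | $k=2$ | $k\ge3$ |
|---|---|---|
| Calibrated | $\varepsilon^{-2}$ | $\varepsilon^{-\max\{2,\,(k-1)/2\}}$ |
| $M$-smooth | $\varepsilon^{-2}$ | $M^{(k-2)/2}\,\varepsilon^{-(k-1)}$ |
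| Arbitrary | $\varepsilon^{-2}$ | no finite number |

In the binary column, the upper bound holds because Lemma 5 needs no smoothness when $d=1$. The lower bound is Lemmas 6 and 7 with $m=1$.

Every lower bound above compares a gap of exactly zero with a positive gap, while one predictor is fixed and calibrated. Testing whether a known predictor and an unknown one are ordered by usefulness is therefore as hard as estimating the gap, up to logarithms. In particular, Lemma 8 shows that no fixed sample size can test U-calibration once there are three outcomes.

The results also hold when both predictors are evaluated on the same labeled examples. The upper bounds never use independence between the two samples. In each lower bound, the two predictors have the same label marginal. We can thus generate the known predictor's output from its conditional law given the label, which reveals nothing new.

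## 7 Conclusion and Future Work

We showed that the informativeness gap equals a relaxed Wasserstein cost for any number of outcomes, and we found its minimax estimation error up to logarithmic factors. The binary case is exceptional. With three or more outcomes, labels do not improve the worst-case rate under a bound on calibration error alone. They do help when the predictions are spread out, and Theorem 2 says by how much.

We have not determined the exact logarithmic factors, or how the constants depend on $k$. Another natural direction is the rate for predictors that are both smooth and nearly calibrated, where an estimator should make only partial use of the labels.
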